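\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\md}{\mathbf{d}}
\newcommand{\ISS}{$\delta_\exists$-ISS-M$_k$}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\jsr}{jsr}

\begin{document}

\title[Minimal Gains for Incremental Stability]{Minimal Feedback Gains for Exponential Incremental Stability of Stochastic Hamiltonian Systems with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Incremental stability in a high moment makes large separations between trajectories unlikely. For stochastic Hamiltonian systems with jumps, the backstepping design of Jagtap and Zamani achieves it in the $k$-th moment with gains exponential in $k$. Here, we determine the order of the gain that is needed, for every fully actuated system with constant inertia and $C^1$ Lipschitz noise coefficients depending on the configuration. We allow all static feedbacks with a globally Lipschitz closed loop. We require exponential incremental stability, uniformly over bounded adapted inputs, in some metric locally equivalent to the Euclidean one. Either every positive bandwidth suffices for all $k$, or the minimal bandwidth is of order
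\[
k^{\frac{1+\phi}{3-\phi}}(\log k)^{-\frac{2\phi}{3-\phi}}\qquad(k\to\infty),
\]
where $\phi$ is the largest proportion of jump factors in a non-nilpotent product of Jacobians of the noise coefficients. Moreover, we find the sharp worst-case constants, which proportional-derivative feedback attains. A ring of masses shows that every rational power of $k$ between $1/3$ and $1$ occurs.
\end{abstract}

\maketitle

\section{Introduction}

A control system is incrementally stable if trajectories driven by the same input approach one another \cite{Ang02}. For stochastic systems, the distance between trajectories is usually measured by its $k$-th moment. Such estimates underlie the construction of finite abstractions \cite{ZEM14}. The order $k$ matters because, through Markov's inequality, it sets the power with which the probability of a large separation decays.

Many sufficient conditions and design methods are available. They include backstepping for deterministic systems \cite{ZT11}, and contraction analysis for diffusions \cite{PTS09}, for systems with L\'evy noise \cite{HC21}, and in discrete time \cite{KH21}. The closest work to ours is that of Jagtap and Zamani \cite{JZ16}. For each $k\ge2$, they construct a feedback making a stochastic Hamiltonian system with jumps incrementally input-to-state stable in the $k$-th moment, with exponential decay. The velocity gain of their controller is at least $\lambda(2^{k-1}-1)/k$, where $\lambda$ is the total jump rate.

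Less is known about necessary conditions. Impossibility results have been proved for linear systems with a bound on the mean control power \cite{CK21} and with multiplicative observation noise \cite{DPRZ19}. They do not address the dependence of the gain on $k$. For a fixed linear equation, the growth of moments is described by the moment Lyapunov exponent \cite{AOP86}. This exponent grows like $k^{4/3}$ for a scalar oscillator with white-noise stiffness \cite{ZP03,FLRT18}, and low orders have been computed for Poisson stiffness \cite{VA12}. We are not aware of a result giving the dependence on $k$ of the gain required by nonlinear feedbacks, or the way in which diffusion and jumps combine in it.

The objective of this paper is to determine this dependence. We use the class of \cite{JZ16}, whose hypotheses force constant inertia, and we assume that the noise coefficients are continuously differentiable. The requirement is the exponential estimate obtained there, for all bounded adapted inputs, in any metric locally equivalent to the Euclidean one. The cost of a static feedback is its bandwidth $\omega$: the closed-loop acceleration is $\omega^2$-Lipschitz in position and $2\omega$-Lipschitz in velocity.

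The paper has two parts. The first gives a sufficient and a necessary condition for incremental stability. The second uses them to find the order of the minimal bandwidth $\omega_k$ of each individual system (Theorem~\ref{thm:main}). It is always $O(k/\log k)$. If it does not vanish identically, it is at least of order $k^{1/3}$. We also determine the worst case among systems whose diffusion and jump terms have Lipschitz constants $L_\sigma$ and $L_\rho$ (Corollary~\ref{cor:sharp}):
\[
\omega_k^3=\frac{27L_\sigma^2}{128}\big(k+O(1)\big)\quad\text{if }L_\rho=0,
\qquad
\omega_k\sim\frac{L_\rho k}{8\log k}\quad\text{if }L_\rho>0 .
\]
Finally, we illustrate the results on a ring of masses. With two masses, either noise source alone allows an arbitrarily small bandwidth for all $k$, while the two together force the order $k^{3/5}(\log k)^{-2/5}$.

\section{Stochastic Control Systems}

\subsection{Notations}
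We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $\spr$ for the spectral radius. The standard basis vectors are $e_l$, and $Df$ is the Jacobian of $f$. The joint spectral radius of a bounded set $\mathcal A$ of square matrices is
\[
\jsr(\mathcal A)=\lim_{m\to\infty}\ \sup_{Y_1,\dots,Y_m\in\mathcal A}\|Y_m\cdots Y_1\|^{1/m}.
\]
The relation $f_k\asymp g_k$ means that $f_k/g_k$ lies between two positive constants for all large $k$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. The moment order $k\ge 2$ is a real number.

\subsection{Stochastic Hamiltonian systems with jumps}
Let $W$ be an $r$-dimensional Brownian motion and let $P^1,\dots,P^{\tilde r}$ be Poisson processes with rates $\lambda_i>0$. They are mutually independent and are defined with respect to a filtration satisfying the usual conditions. Put $\lambda=\sum_i\lambda_i$. The systems of \cite{JZ16} are
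\[
\dd q=M^{-1}(q)p\dd t,\qquad
\dd p=\big(\eta(q,p)+G(q)u\big)\dd t+\sigma(q)\dd W+\rho(q)\dd P,
\]
with $M(q)$ positive definite and $G(q)$ invertible. Hypothesis (3.4) of that paper requires $M^{-1}(q)p$ to be globally Lipschitz. In particular, $|(M^{-1}(q)-M^{-1}(q'))p|\le L_1|q-q'|$ for all $p$, so $M$ is constant.

We may therefore take the velocity as second coordinate, and write $p,\sigma,\rho$ for $M^{-1}p,M^{-1}\sigma,M^{-1}\rho$. A feedback $u=G^{-1}(-\eta+M(F+\upsilon))$ with a new input $\upsilon$ gives the closed loop
\begin{equation}\label{eq:loop}
\Sigma_F:\quad \dd q=p\dd t,\qquad
\dd p=\big(F(q,p)+\upsilon\big)\dd t+\sigma(q)\dd W+\rho(q)\dd P .
\end{equation}
We call $(\sigma,\rho)$, with the given rates, the \emph{plant}, and $F$ the \emph{feedback}.

Throughout, the columns $\sigma_j$ and $\rho_i$ are $C^1$ maps $\R^n\to\R^n$, and there are constants $L_\sigma,L_\rho\ge0$ such that
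\begin{equation}\label{eq:lip}
\|\sigma(q)-\sigma(q')\|_F\le L_\sigma|q-q'|,\qquad
|\rho_i(q)-\rho_i(q')|\le L_\rho|q-q'|
\end{equation}
for all $q,q',i$. The inputs $\upsilon$ are all bounded progressively measurable processes. The solution with initial state $z$ and input $\upsilon$ is denoted by $\xi_{z\upsilon}$.

\begin{definition}
A feedback $F$ has \emph{gains} $(a,b)$ if
\[
|F(q,p)-F(q',p')|\le a|q-q'|+b|p-p'|\qquad\text{for all }q,q',p,p' .
\]
It has \emph{bandwidth} $\omega>0$ if it has gains $(\omega^2,2\omega)$.
\end{definition}

The normalization comes from the proportional-derivative (PD) feedback $F=-\omega^2q-2\omega p$, whose poles are at $-\omega$. If $M=G=I$ and $\eta$ is Lipschitz, the Lipschitz constants of $F$ and of the applied control law differ by at most those of $\eta$.

\subsection{Incremental stability}
Call a metric on $\R^{2n}$ \emph{regular} if it is bi-Lipschitz equivalent to the Euclidean metric on each compact set. This property is invariant under $C^1$ diffeomorphisms.

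\begin{definition}\label{def:iss}
The system $\Sigma_F$ is \emph{exponentially \ISS} if there are a regular metric $\md$, constants $C,\mu>0$, and $\gamma\in\mathcal K_\infty$ such that
\begin{equation}\label{eq:iss}
\EE\big[\md(\xi_{z\upsilon}(t),\xi_{z'\upsilon'}(t))^k\big]
\le Ce^{-\mu t}\,\EE\big[\md(z,z')^k\big]+\gamma\big(\EE\|\upsilon-\upsilon'\|_\infty^k\big)
\end{equation}
for all $t\ge0$, all initial states, and all inputs. The \emph{minimal bandwidth} $\omega_k$ of a plant is the infimum of the bandwidths of the feedbacks with this property.
\end{definition}

This is \cite[Definition 2.2]{JZ16}, specialized to the kind of metric and decay produced by the design in that paper. We begin with a sufficient condition.

\begin{theorem}\label{thm:suff}
Let $a,b>0$ with $b^2\ge2a$. Suppose that, for some $c\ge0$,
\begin{equation}\label{eq:mu}
\mu:=\frac{k(a-c^2)}{b+2c}-\frac{L_\sigma^2k(k+2)}{2(b+2c)^2}
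-\lambda\Big(e^{kL_\rho/(b+2c)}-1\Big)>0 .
\end{equation}
Then $F=-aq-bp$ renders $\Sigma_F$ exponentially \ISS, with a metric induced by a norm.
\end{theorem}

\begin{proof}
Let $(x,y)$ be the difference of two states. Put
\[
g=\tfrac b2+c,\qquad s=y+\tfrac b2x,\qquad N^2=g^2|x|^2+|s|^2 .
\]
Then $N$ is a norm, $|x|\le N/g$, and $|x||s|\le N^2/(2g)$. We estimate the generator $\mathcal L$ on $V=N^k$, first for equal inputs.

The drifts of $x$ and $s$ are $s-\frac b2x$ and $-\frac b2s+(\frac{b^2}4-a)x$. Since $g^2+\frac{b^2}4-a\ge0$, they contribute
\[
kN^{k-2}\Big(-\tfrac b2N^2+\big(g^2+\tfrac{b^2}4-a\big)x^Ts\Big)
\le k\,\frac{c^2-a}{2g}\,V .
\]
With $\Delta\sigma=\sigma(q)-\sigma(q')$, the diffusion contributes
\[
\frac k2N^{k-2}\|\Delta\sigma\|_F^2+\frac{k(k-2)}2N^{k-4}|\Delta\sigma^Ts|^2
\le\frac{L_\sigma^2k(k+2)}{8g^2}\,V .
\]
A jump fixes $g|x|$ and increases $|s|$ by at most $2w\,g|x|$, where $w=L_\rho/(2g)$. The matrix $\left[\begin{smallmatrix}1&0\\2w&1\end{smallmatrix}\right]$ has norm $w+\sqrt{1+w^2}\le e^w$. Hence the jumps contribute at most $\lambda(e^{kw}-1)V$.

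Adding these terms and the input term, and using Young's inequality, we get
\[
\mathcal LV\le-\mu V+kN^{k-1}|\upsilon-\upsilon'|\le-\tfrac\mu2V+C|\upsilon-\upsilon'|^k .
\]
It\^o's formula applied to $e^{\mu t/2}V$ gives \eqref{eq:iss} with $\md(z,z')=N(z-z')$ and a linear $\gamma$; compare \cite[Theorem 2.5]{JZ16}.
\end{proof}

\begin{remark}
Some restriction on the metric is needed for the moment order to have a meaning. Take a feedback and a norm $N$ given by Theorem~\ref{thm:suff} for the second moment. For any $k\ge2$, the function $N(z-z')^{2/k}$ is a metric. By Jensen's inequality, the same feedback satisfies \eqref{eq:iss} in this metric with $\gamma(w)=Cw^{2/k}$. Regularity excludes this relabeling of the second moment.
\end{remark}

The necessary condition uses the input to hold one trajectory near a path of our choice. A \emph{schedule} consists of a slot length $h>0$ and points $z_l=(\bar q_l,\bar p_l)$, $1\le l\le m$. Its path $\zeta=(\zeta_q,\zeta_p)$ is defined by $\zeta(0)=z_1$ and
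\[
\zeta\big((\nu m+l-1)h+t\big)=(\bar q_l+t\bar p_l,\ \bar p_l),\qquad 0<t\le h,\quad \nu=0,1,2,\dots
\]
Thus $\zeta$ is bounded, periodic for $t>0$, and may be discontinuous between slots.

The schedule is \emph{admissible} for a Lipschitz $F$ if $F$ is differentiable at $\zeta(t)$ for almost every $t$. The maps $(q,p)\mapsto(q+tp,p)$ preserve Lebesgue measure. By the theorems of Rademacher and Fubini, almost every choice of the $z_l$ is therefore admissible. The \emph{variational equation} of an admissible schedule is
\begin{equation}\label{eq:var}
\dd x=y\dd t,\qquad
\dd y=(Ax+By)\dd t+\sum_jS_jx\dd W^j+\sum_iR_ix\dd P^i ,
\end{equation}
where $[A\ B]=DF(\zeta(t))$, $S_j=D\sigma_j(\zeta_q(t))$, and $R_i=D\rho_i(\zeta_q(t))$. Its coefficients are deterministic and periodic.

\begin{theorem}\label{thm:nec}
Let $F$ be globally Lipschitz and let $\Sigma_F$ be exponentially \ISS. For every admissible schedule, the fundamental matrix $\Phi$ of \eqref{eq:var} satisfies $\sup_{T\ge0}\EE\|\Phi(T)\|^k<\infty$.
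\end{theorem}

\begin{proof}
Fix $T>0$. For $s\ge1$, let $\xi^s=(q^s,p^s)$ start at $z_1$ and solve \eqref{eq:loop} with $F+\upsilon$ replaced by
\[
f^s=-s^2(q^s-\zeta_q)-2s(p^s-\zeta_p).
\]
Variation of constants gives
\[
\xi^s(t)-\zeta(t)=\chi^s(t)+\int_0^te^{-s(t-u)}
\begin{bmatrix}(t-u)I\\(1-s(t-u))I\end{bmatrix}
\big(\sigma(q^s)\dd W+\rho(q^s)\dd P\big)(u).
\]
Here $\chi^s(t)$ is the sum of the free responses to the finitely many discontinuities of $\zeta$ at times strictly before $t$. It tends to zero for each $t$ as $s\to\infty$, and its position component is bounded on $[0,T]$ uniformly in $s$.

The kernel is bounded uniformly in $s$, so Gronwall's inequality bounds $\EE|q^s(t)|^2$ uniformly in $s$ and $t\le T$. The kernel also tends to zero in $L^2(0,T)$. Hence $\xi^s(t)\to\zeta(t)$ in mean square for each $t\le T$.

The process $\xi^s$ solves $\Sigma_F$ with the input $\upsilon^s=f^s-F(\xi^s)$. For a unit vector $v$ and $0<\varepsilon\le1$, let $\xi^s+\Delta^{s,\varepsilon}$ be the solution from $z_1+\varepsilon v$ with the same input. This input has locally bounded paths. Truncating it, applying \eqref{eq:iss}, and using Fatou's lemma, we obtain
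\begin{equation}\label{eq:pin}
\EE\big[\md\big(\xi^s(T)+\Delta^{s,\varepsilon}(T),\xi^s(T)\big)^k\big]\le C_1\varepsilon^k ,
\end{equation}
where $C_1$ does not depend on $s,\varepsilon,v,T$.

We now use a standard consequence of Gronwall's inequality and dominated convergence. Suppose that the coefficients of a family of equations vanish at the origin, are uniformly Lipschitz, and converge in probability at each state for almost every time. Then the solutions from a fixed initial state converge in mean square.

It follows first that $\Delta^{s,\varepsilon}\to\Delta^\varepsilon$ as $s\to\infty$. The limit solves the equation for the difference with $\zeta$ in place of $\xi^s$; for instance, its acceleration is $F(\zeta+\Delta^\varepsilon)-F(\zeta)$. By admissibility, it follows next that $\Delta^\varepsilon/\varepsilon\to\Phi v$ as $\varepsilon\to0$.

The metric $\md$ is continuous, and it dominates a multiple of the Euclidean metric on the unit neighborhood of the range of $\zeta$. Letting $s\to\infty$ in \eqref{eq:pin} gives
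\[
\EE\big[\,|\Delta^\varepsilon(T)/\varepsilon|^k\,\mathbf 1_{\{|\Delta^\varepsilon(T)|\le1\}}\big]\le C_2,
\]
with $C_2$ independent of $\varepsilon,v,T$. A last use of Fatou's lemma yields $\EE|\Phi(T)v|^k\le C_2$.
\end{proof}

\section{Minimal Feedback Gains}

This section contains the main results. The growth of $\omega_k$ is governed by the two bounded sets
\[
\mathcal S=\{D\sigma_j(q): j\le r,\ q\in\R^n\},\qquad
\mathcal R=\{D\rho_i(q): i\le\tilde r,\ q\in\R^n\}.
\]

\begin{definition}
A \emph{word} is a sequence $(Y_1,\dots,Y_m)$, $m\ge1$, in the disjoint union of $\mathcal S$ (the diffusion letters) and $\mathcal R$ (the jump letters). It is \emph{active} if $Y_m\cdots Y_1$ is not nilpotent. Its \emph{density} is the proportion of its letters that are jump letters. If active words exist, the \emph{jump density} $\phi$ of the plant is the supremum of their densities.
\end{definition}

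\begin{theorem}\label{thm:main}
Consider a $C^1$ plant satisfying \eqref{eq:lip}.
\begin{enumerate}
\item[(i)] If there is no active word, then for every $\omega>0$ the feedback $F=-\omega^2q-2\omega p$ renders $\Sigma_F$ exponentially \ISS\ for all $k\ge2$.
\item[(ii)] Otherwise, $\phi$ is attained by an active word, hence is rational, and
\[
\omega_k\asymp\Omega_k:=k^{\frac{1+\phi}{3-\phi}}(\log k)^{-\frac{2\phi}{3-\phi}} .
\]
The upper bound is achieved by PD feedback. In particular, no globally Lipschitz $F$ renders $\Sigma_F$ exponentially \ISS\ for all $k$.
\end{enumerate}
\end{theorem}

The exponent has the following origin. The $k$-th moment detects events of probability $e^{-O(k)}$. In a time $1/\omega$, these include a Brownian increment of $\sqrt k$ standard deviations and a burst of $k/\log k$ jumps. Their effects on the position have relative sizes $\sqrt k\,\omega^{-3/2}$ and $k/(\omega\log k)$. The threshold $\Omega_k$ is the value of $\omega$ at which the product of these sizes along the densest active word equals one.

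The proof uses two known facts about bounded sets $\mathcal A$ of real $n\times n$ matrices. Bochi's inequality \cite[Theorem B]{Boc03} states that there are $C_n$ and $m_n$, depending only on $n$, such that
\begin{equation}\label{eq:bochi}
\jsr(\mathcal A)\le C_n\max_{m\le m_n}\ \sup_{Y_1,\dots,Y_m\in\mathcal A}\spr(Y_m\cdots Y_1)^{1/m}.
\end{equation}
By Rota and Strang \cite{RS60}, $\jsr(\mathcal A)$ is the infimum, over all norms, of the supremum of the operator norms of the members of $\mathcal A$. By John's theorem, every norm is within a factor $\sqrt n$ of a Euclidean one. So for each $\varepsilon>0$ there is an invertible $Q$ with
\begin{equation}\label{eq:rs}
\|QYQ^{-1}\|\le\sqrt n\,\big(\jsr(\mathcal A)+\varepsilon\big)\qquad\text{for all }Y\in\mathcal A .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The change of coordinates $(q,p)\mapsto(Qq,Qp)$ conjugates all letters by $Q$. It preserves PD feedbacks and Definition~\ref{def:iss}. For a PD feedback of bandwidth $\omega$, condition \eqref{eq:mu} with $c=0$ reads
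\begin{equation}\label{eq:pd}
\frac{k\omega}2>\frac{L_\sigma^2k(k+2)}{8\omega^2}+\lambda\big(e^{kL_\rho/(2\omega)}-1\big),
\end{equation}
and it is enough to verify this in some such coordinates.

If no word is active, then $\jsr(\mathcal S\cup\mathcal R)=0$ by \eqref{eq:bochi}. By \eqref{eq:rs}, the constants $L_\sigma$ and $L_\rho$ can be made arbitrarily small. This proves (i). Assume from now on that an active word exists.

\smallskip
\emph{Step 1: the upper bound.}
Since $\jsr(\mathcal S\cup\mathcal R)>0$, inequality \eqref{eq:bochi} provides an active word of length at most $m_n$. Let $\phi_0$ be the largest density of such words. By \eqref{eq:bochi},
\[
\jsr(\mathcal S\cup\Lambda\mathcal R)\le C\Lambda^{\phi_0}\qquad\text{for all }\Lambda\ge1 .
\]
An active word of any length and of density $\phi'$ bounds the left side below by a positive multiple of $\Lambda^{\phi'}$. Hence $\phi'\le\phi_0$, and $\phi=\phi_0$ is attained.

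By \eqref{eq:rs}, for each $\Lambda\ge1$ there are coordinates in which \eqref{eq:lip} holds with $L_\sigma\le C\Lambda^\phi$ and $L_\rho\le C\Lambda^{\phi-1}$. Here $C$ depends only on the plant. For the rest of the proof, take $\Lambda=(k^{2/3}/\log k)^{3/(3-\phi)}\ge1$. Then
\begin{equation}\label{eq:balance}
\Omega_k=k^{1/3}\Lambda^{2\phi/3}=\frac{k}{\log k}\,\Lambda^{\phi-1}.
\end{equation}
Let $\omega=C'\Omega_k$. If $C'$ is large enough, independently of $k$, the first term on the right of \eqref{eq:pd} is at most $k\omega/4$. Also $kL_\rho/(2\omega)\le\log k$, so the second is at most $\lambda k<k\omega/4$. Thus $\omega_k\le C'\Omega_k$.

\smallskip
\emph{Step 2: the setting for the lower bound.}
Suppose that $\liminf\omega_k/\Omega_k=0$. Along a sequence $k\to\infty$, there are then feedbacks $F$ of bandwidth $\omega=o(\Omega_k)$ for which $\Sigma_F$ is exponentially \ISS. All limits below are along this sequence, and constants do not depend on $k$. Put
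\[
H=\min\{(\Omega_k/\omega)^{1/2},\ \log k\},\qquad h=H/\Omega_k .
\]
Then $H\to\infty$, $h\to0$, and $h\omega\to0$. Moreover, $h\ge1/k$ for large $k$.

Fix an active word $(Y_1,\dots,Y_m)$ with $\phi m$ jump letters. The letter $Y_l$ is the Jacobian of a column of $\sigma$ or $\rho$ at some point $q_l$. Choose an admissible schedule with slot length $h$ and $|z_l-(q_l,0)|\le1/k$. Write
\[
E=\begin{bmatrix}0&I\\0&0\end{bmatrix},\qquad
\widehat Y=\begin{bmatrix}0&0\\Y&0\end{bmatrix}\quad(Y\in\R^{n\times n}).
\]
On slot $l$, use the state $X=(x,hy)$ and rescale time to $\tau\in[0,1]$. Equation \eqref{eq:var} becomes
\begin{equation}\label{eq:scaled}
\dd X=(E+E_1)X\dd\tau+h^{3/2}\sum_j\widehat S_jX\dd\widetilde W^j+h\sum_i\widehat R_iX\dd\widetilde P^i .
\end{equation}
Here $\|E_1(\tau)\|\le(h\omega)^2+2h\omega\to0$, the process $\widetilde W$ is a standard Brownian motion, and $\widetilde P^i$ has rate $h\lambda_i$. Let $\Phi_l$ be the transition matrix of \eqref{eq:scaled} over the slot.

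Let $k'=k/(k-1)$ and $C_0=e^{5+\lambda}$. We will construct a real random variable $Z_l$, depending only on the noise increments in slot $l$, such that
\begin{equation}\label{eq:weights}
\|Z_l\|_{L^{k'}}\le C_0,\qquad
\EE[Z_l\Phi_l]=g_l\big(e^E\widehat Y_l+o(1)\big),
\end{equation}
where $g_l=H^{1/2}\Lambda^{-\phi}$ for a diffusion letter and $g_l=H\Lambda^{1-\phi}$ for a jump letter.

Both cases rest on one estimate. Let $Y(\tau)$ be the Jacobian, along the path, of the column that defines $Y_l$. By continuity, $Y(\tau)\to Y_l$ uniformly on the slot. Let $T(\tau,u)$ be the transition matrix of a linear ordinary differential equation whose coefficient tends to $E$ in $L^\infty(0,1)$. For $0\le u_1\le\dots\le u_\nu\le\delta$, where $\delta\to0$, put
\[
\Pi(u_1,\dots,u_\nu)=T(1,u_\nu)\widehat Y(u_\nu)T(u_\nu,u_{\nu-1})\cdots\widehat Y(u_1)T(u_1,0).
\]
The product of any two matrices of the form $\widehat Y$ is zero. Each inner factor $T$ can therefore be replaced by $T-I$, which is $O(\delta)$. Hence, uniformly in the times,
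\begin{equation}\label{eq:pi}
\Pi(u_1)=e^E\widehat Y_l+o(1),\qquad
\|\Pi(u_1,\dots,u_\nu)\|\le C^\nu\delta^{\nu-1}\quad(\nu\ge1).
\end{equation}

\smallskip
\emph{Step 3: diffusion letters.}
Let $Y_l$ come from the column $\sigma_j$. Take $\delta=H^{-2}$ and
\[
Z_l=Z^+-1,\qquad Z^+=\exp\big(\sqrt{k/\delta}\;\widetilde W^j(\delta)-k/2\big).
\]
We have $\|Z^+\|_{L^{k'}}=e^{k/(2(k-1))}\le e$, which gives the first part of \eqref{eq:weights}. By \eqref{eq:balance}, $h^{3/2}\sqrt{k\delta}=g_l$.

The mean of a solution of \eqref{eq:scaled} solves the ordinary equation with coefficient $E+E_1+h^2\sum_i\lambda_i\widehat R_i$. Let $T$ be its transition matrix. By Girsanov's theorem, weighting by $Z^+$ adds $(g_l/\delta)\mathbf 1_{[0,\delta]}\widehat Y(\tau)$ to this coefficient. Iterated variation of constants gives
\[
\EE[Z_l\Phi_l]=\sum_{\nu\ge1}\Big(\frac{g_l}\delta\Big)^\nu
\int_{0<u_1<\dots<u_\nu<\delta}\Pi(u_1,\dots,u_\nu)\dd u ,
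\]
the term of order zero having been cancelled by the subtraction of $1$. By \eqref{eq:pi}, the first term is $g_l(e^E\widehat Y_l+o(1))$. The others sum to $O(g_l^2\delta)=o(g_l)$, because $g_l\delta\le H^{-3/2}$. This proves \eqref{eq:weights}.

\smallskip
\emph{Step 4: jump letters.}
Let $Y_l$ come from the column $\rho_i$. Take $\delta=k^{-2}$ and $K=\lfloor k/\log k\rfloor$. Let $\mathcal B$ be the event that $\widetilde P^i$ jumps exactly $K$ times in $[0,\delta]$ and that no other jump of any kind occurs in the slot. Since $1/k\le h\le1$ and $K!\le k^K$, for large $k$ we have
\[
\PP(\mathcal B)=e^{-h\lambda}\frac{(h\lambda_i\delta)^K}{K!}\ge e^{-\lambda}k^{-5K}\ge e^{-\lambda-5k}.
\]
So $Z_l=\mathbf 1_{\mathcal B}/\PP(\mathcal B)$ satisfies $\|Z_l\|_{L^{k'}}=\PP(\mathcal B)^{-1/k}\le C_0$.

Condition on $\mathcal B$ and on the jump times $u_1<\dots<u_K$. Let $T$ now be the transition matrix of $E+E_1$. The conditional mean of $\Phi_l$ is
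\[
T(1,u_K)\big(I+h\widehat Y(u_K)\big)T(u_K,u_{K-1})\cdots\big(I+h\widehat Y(u_1)\big)T(u_1,0).
\]
Expand this product according to the number of factors $h\widehat Y$. The term of order zero is $O(1)$. By \eqref{eq:pi}, the terms of order one sum to $Kh(e^E\widehat Y_l+o(1))$. The remaining terms have total norm at most
\[
\sum_{\nu\ge2}(CKh)^\nu\delta^{\nu-1}=o(Kh),
\]
because $Kh\delta\le1/k$. These bounds are uniform in the jump times. By \eqref{eq:balance}, $Kh\sim g_l\to\infty$, and \eqref{eq:weights} follows.

\smallskip
\emph{Step 5: the contradiction.}
Let $\mathcal M=\EE[Z_m\Phi_m]\cdots\EE[Z_1\Phi_1]$. The word has $\phi m$ jump letters and $(1-\phi)m$ diffusion letters, so the powers of $\Lambda$ cancel and $g_1\cdots g_m=H^{(1+\phi)m/2}$. Since $e^E\widehat Y=\left[\begin{smallmatrix}Y&0\\Y&0\end{smallmatrix}\right]$, we obtain
\[
H^{-(1+\phi)m/2}\,\mathcal M\longrightarrow
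\begin{bmatrix}Y_m\cdots Y_1&0\\Y_m\cdots Y_1&0\end{bmatrix}.
\]
The limit has positive spectral radius, because the word is active. By continuity of the spectral radius, $\spr(\mathcal M)\to\infty$.

On the other hand, fix $k$ and repeat the weights in each of the first $\nu$ periods. Let $Z$ be the product of these $m\nu$ weights, and write $\Phi$ in the coordinates $X$. The noise increments in different slots are independent and the coefficients are periodic. Thus $\mathcal M^\nu=\EE[Z\,\Phi(\nu mh)]$ and $\|Z\|_{L^{k'}}\le C_0^{m\nu}$. H\"older's inequality gives
\[
\|\mathcal M^\nu\|\le C_0^{m\nu}\,\big(\EE\|\Phi(\nu mh)\|^k\big)^{1/k}.
\]
By Theorem~\ref{thm:nec}, the last factor is bounded in $\nu$. Hence $\spr(\mathcal M)\le C_0^m$, a contradiction.
\end{proof}

We next determine the constants in the worst case. Let $(L_\sigma,L_\rho)\ne(0,0)$, $a>\lambda L_\rho$, and $b>0$. Put
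\[
\Psi(\theta)=\tfrac12L_\sigma^2\theta^2+\lambda\big(e^{L_\rho\theta}-1\big).
\]
There is a unique pair $\theta,c>0$ with
\begin{equation}\label{eq:saddle}
\Psi(\theta)=\theta(a-c^2),\qquad \Psi'(\theta)=a+bc+c^2 .
\end{equation}
Indeed, $\Psi(\theta)/\theta$ increases strictly from $\lambda L_\rho$ and reaches $a$ at some $\theta_0$. On $(0,\theta_0]$, the first equation defines a decreasing function $c(\theta)$. The difference of the two sides of the second equation is then strictly increasing, negative near $0$, and positive at $\theta_0$. This also shows that $(\theta,c)$ depends continuously on the parameters. Define
\[
\kappa=\theta(b+2c),\qquad
\overline\kappa=\kappa+\Big(2+\frac bc\Big)\Big(1+\frac{L_\rho\theta}2\Big).
\]

Call a plant \emph{extremal} if $n=1$ and, for each $\varepsilon\in(0,1)$, there is an open interval on which $|\sigma'|\ge(1-\varepsilon)L_\sigma$ and $\rho_i'\ge(1-\varepsilon)L_\rho$ for all $i$. The linear plant $\sigma(q)=L_\sigma q$, $\rho_i(q)=L_\rho q$ is extremal. So is every plant with $n=1$ and $L_\rho=0$, if $L_\sigma$ is its least Lipschitz constant.

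\begin{theorem}\label{thm:sharp}
Let $(L_\sigma,L_\rho)\ne(0,0)$, $a>\lambda L_\rho$, and $b>0$.
\begin{enumerate}
\item[(i)] If $b^2\ge2a$ and $2\le k<\kappa-2$, then $F=-aq-bp$ renders $\Sigma_F$ exponentially \ISS\ for every plant satisfying \eqref{eq:lip}, in every dimension.
\item[(ii)] If the plant is extremal and $k>\overline\kappa$, then no feedback with gains $(a,b)$ renders $\Sigma_F$ exponentially \ISS.
\end{enumerate}
\end{theorem}

\begin{proof}
In (i), we have $(k+2)/(b+2c)<\theta$. The function $(e^{L_\rho w}-1)/w$ is increasing in $w>0$, strictly so if $L_\rho>0$. Therefore the number $\mu$ in \eqref{eq:mu} satisfies
\[
\frac{b+2c}k\,\mu>a-c^2-\frac{\Psi(\theta)}\theta=0,
\]
and Theorem~\ref{thm:suff} applies.

For (ii), we use an instability function on a cone, in the manner of Chetaev. Multiply $L_\sigma$ and $L_\rho$ by a factor slightly below one, keeping $k>\overline\kappa$, and redefine $\Psi,\theta,c$ accordingly. On some open interval we now have $|\sigma'|\ge L_\sigma$ and $\rho_i'\ge L_\rho$ for all $i$. Given $F$ with gains $(a,b)$, choose an admissible schedule whose position stays in this interval. Put
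\[
\beta=1+\theta\big(c+\tfrac12L_\rho\big),\qquad \alpha=k-\beta,\qquad U(x,y)=x^\alpha y^\beta\quad(x,y>0).
\]
Since $\overline\kappa=\beta(2+b/c)$, the assumption on $k$ says that
\begin{equation}\label{eq:alpha}
\alpha c>\beta(b+c).
\end{equation}

For $x,y>0$, we have $Ax+By\ge-ax-by$ in \eqref{eq:var}. With $w=x/y$, the generator of \eqref{eq:var} therefore satisfies
\begin{equation}\label{eq:LU}
\frac{\mathcal LU}U\ge\frac\alpha w+\beta\big(-b-aw+J(w)\big),
\end{equation}
where
\[
J(w)=\int_0^w\Big((\beta-1)L_\sigma^2v+\lambda L_\rho(1+L_\rho v)^{\beta-1}\Big)\dd v .
\]
We have $\beta-1\ge\theta c$. For $0\le v\le1/c$, the inequality $\log(1+u)\ge u/(1+u/2)$, $u\ge0$, gives
\[
(\beta-1)\log(1+L_\rho v)\ge\theta cL_\rho v .
\]
So the integrand is at least $\Psi'(\theta cv)$ on $[0,1/c]$. As it is increasing, it is at least $\Psi'(\theta\min\{cv,1\})$ for all $v\ge0$. The integral of this lower bound is convex in $w$, and so lies above its tangent at $w=1/c$. By \eqref{eq:saddle},
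\[
J(w)\ge\frac{\Psi(\theta)}{\theta c}+\Psi'(\theta)\Big(w-\frac1c\Big)=-b-2c+(a+bc+c^2)w .
\]
Substituting into \eqref{eq:LU}, we find
\[
\frac{\mathcal LU}U\ge\frac\alpha w+\beta c(b+c)w-2\beta(b+c)
\ge2\sqrt{\alpha\beta c(b+c)}-2\beta(b+c)=:\mu_0 ,
\]
and $\mu_0>0$ by \eqref{eq:alpha}.

Start \eqref{eq:var} at $(1,1)$. For $0<\varepsilon<1$, let $\tau$ be the first time at which $y\le\varepsilon$. Up to this time $x\ge1$ and all jumps of $y$ are upward, so $y(\tau)=\varepsilon$ when $\tau<\infty$. The process $e^{-\mu_0t}U$ stopped at $\tau$ is a local submartingale. On $[0,T]$ it is dominated by $\sup_{t\le T}|(x,y)|^k$, which is integrable. Hence
\[
1\le e^{-\mu_0T}\,\EE|(x,y)(T)|^k+\varepsilon^\beta\,\EE\sup_{t\le T}|x(t)|^\alpha .
\]
Letting $\varepsilon\to0$ gives $\EE|(x,y)(T)|^k\ge e^{\mu_0T}$. By Theorem~\ref{thm:nec}, $\Sigma_F$ is not exponentially \ISS.
\end{proof}

The next corollary expresses these bounds in terms of the bandwidth.

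\begin{corollary}\label{cor:sharp}
Consider an extremal plant. If $L_\rho=0<L_\sigma$, then
\[
k-8\ \le\ \frac{128}{27}\,\frac{\omega_k^3}{L_\sigma^2}\ \le\ k+2\qquad\text{for every }k\ge2 .
\]
If $L_\rho>0$, then
\[
\omega_k=\big(1+o(1)\big)\frac{L_\rho k}{8\log k}\qquad(k\to\infty).
\]
In both cases, the upper bound holds for every plant satisfying \eqref{eq:lip} and is achieved by PD feedback.
\end{corollary}

\begin{proof}
Take $(a,b)=(\omega^2,2\omega)$. If $L_\rho=0$, the solution of \eqref{eq:saddle} is $c=\omega/3$ and $\theta=16\omega^2/(9L_\sigma^2)$. Thus $\kappa=128\omega^3/(27L_\sigma^2)$ and $\overline\kappa=\kappa+8$, which gives the first assertion.

Let $L_\rho>0$ and $\omega\to\infty$. Since $0<c<\omega$ and $\Psi'(\theta)=(\omega+c)^2$, we have $L_\rho\theta=2\log\omega+O(1)$. Then $\omega^2-c^2=\Psi(\theta)/\theta=O(\omega^2/\log\omega)$, so $c\sim\omega$. Hence
\[
\kappa\sim\overline\kappa\sim8\omega\log\omega/L_\rho .
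\]
Apply Theorem~\ref{thm:sharp} at $\omega=(1\pm\varepsilon)L_\rho k/(8\log k)$, noting that a feedback of a given bandwidth also has every larger bandwidth.
\end{proof}

\begin{remark}
For the linear extremal plant, the lower bound needs neither random inputs nor exponential decay. With the constant input $-F(0)$, the origin is a solution, and the acceleration is at least $-aq-bp$ for $q,p>0$. The computation with $U$ then applies directly to the solution from $(1,1)$ and gives $\EE|\xi(t)|^k\ge e^{\mu_0t}$ for $k>\overline\kappa$. This excludes the property of \cite[Definition 2.2]{JZ16} with any decay function, in any metric for which $\md(z,0)/|z|$ is bounded away from zero at infinity. The growth estimate holds for every adapted acceleration bounded by $a|q|+b|p|$, so it also covers time-varying and dynamic controllers obeying this bound.
\end{remark}

\section{Case Study}

Consider first an actuated pendulum with a vertically vibrating pivot, in units where $\sigma(q)=\sin q$ and $\rho=0$. This plant is extremal with $L_\sigma=1$. At bandwidth $\omega=6$, we have $\kappa=1024$. The feedback $F=-36q-12p$ makes the closed loop exponentially \ISS\ for all $2\le k<1022$. No feedback of this bandwidth, linear or not, does so for any $k>1032$.

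To see how diffusion and jumps interact, consider $n\ge2$ unit masses in a ring, with indices taken modulo $n$. The random force on each mass depends on the position of its predecessor. For a fixed $j\in\{0,\dots,n\}$, the first $j$ masses receive impacts and the others receive white noise:
\[
\dd q_l=p_l\dd t,\qquad
\dd p_l=(F_l+\upsilon_l)\dd t+
\begin{cases}\sin(q_{l-1})\dd P,&1\le l\le j,\\ \sin(q_{l-1})\dd W,&j<l\le n.\end{cases}
\]
Here $W$ and $P$ are scalar.

A jump letter maps $e_{l-1}$ to a multiple of $e_l$ for $l\le j$, and to zero for $l>j$. A diffusion letter does the opposite. So a word can have a nonzero product only if the types of its letters follow the periodic pattern of the ring. All repetitions of an active word have nonzero product, and its density must therefore be $j/n$. Conversely, the word that goes once around the ring, with all Jacobians taken at $q=0$, fixes $e_n$ and is active. Thus $\phi=j/n$, and Theorem~\ref{thm:main} gives
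\[
\omega_k\asymp k^{\frac{n+j}{3n-j}}(\log k)^{-\frac{2j}{3n-j}} .
\]
The map $\phi\mapsto(1+\phi)/(3-\phi)$ is a bijection from the rationals in $[0,1]$ to those in $[1/3,1]$. The powers of $k$ that occur in Theorem~\ref{thm:main}(ii) are therefore exactly the rationals in $[1/3,1]$.

If $0<j<n$ and either noise source is removed, the ring is broken and no active word remains. For $n=2$ and $j=1$, every positive bandwidth thus suffices for all moments under the impacts alone, and also under the white noise alone. When both are present,
\[
\omega_k\asymp k^{3/5}(\log k)^{-2/5}.
\]

\section{Conclusion}

We determined the order of the minimal bandwidth for exponential incremental stability in the $k$-th moment, for fully actuated stochastic Hamiltonian systems with constant inertia and $C^1$ Lipschitz noise coefficients. The exponential gains of \cite{JZ16} can always be reduced to a bandwidth $O(k/\log k)$. Among static feedbacks with a globally Lipschitz closed loop, PD feedback has the optimal order for each plant and the optimal leading constant in the worst case. The leading constant for a general plant with several degrees of freedom is not determined here.

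\begin{thebibliography}{DPRZ19}

\bibitem[Ang02]{Ang02}
D. Angeli. A Lyapunov approach to incremental stability properties. \emph{IEEE Trans. Automat. Control}, 47(3):410--421, 2002.

\bibitem[AOP86]{AOP86}
L. Arnold, E. Oeljeklaus, and E. Pardoux. Almost sure and moment stability for linear It\^o equations. In \emph{Lyapunov Exponents}, Lecture Notes in Math. 1186. Springer, 1986.

\bibitem[Boc03]{Boc03}
J. Bochi. Inequalities for numerical invariants of sets of matrices. \emph{Linear Algebra Appl.}, 368:71--81, 2003. arXiv:math/0206128.

\bibitem[CK21]{CK21}
A. Cetinkaya and M. Kishida. Instabilizability conditions for continuous-time stochastic systems under control input constraints. arXiv:2107.09882, 2021.

\bibitem[DPRZ19]{DPRZ19}
J. Ding, Y. Peres, G. Ranade, and A. Zhai. When multiplicative noise stymies control. \emph{Ann. Appl. Probab.}, 29(4):1963--1992, 2019.

\bibitem[FLRT18]{FLRT18}
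Y. V. Fyodorov, P. Le Doussal, A. Rosso, and C. Texier. Exponential number of equilibria and depinning threshold for a directed polymer in a random potential. \emph{Ann. Physics}, 397:1--64, 2018.

\bibitem[HC21]{HC21}
S. Han and S.-J. Chung. Incremental nonlinear stability analysis of stochastic systems perturbed by L\'evy noise. arXiv:2103.13338, 2021.

\bibitem[JZ16]{JZ16}
P. Jagtap and M. Zamani. Backstepping design for incremental stability of stochastic Hamiltonian systems with jumps. arXiv:1605.05486, 2016.

\bibitem[KH21]{KH21}
Y. Kawano and Y. Hosoe. Contraction analysis of discrete-time stochastic systems. arXiv:2106.05635, 2021.

\bibitem[PTS09]{PTS09}
Q.-C. Pham, N. Tabareau, and J.-J. Slotine. A contraction theory approach to stochastic incremental stability. \emph{IEEE Trans. Automat. Control}, 54(4):816--820, 2009.

\bibitem[RS60]{RS60}
G.-C. Rota and W. G. Strang. A note on the joint spectral radius. \emph{Indag. Math.}, 22:379--381, 1960.

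\bibitem[VA12]{VA12}
R. O. Vallejos and C. Anteneodo. Generalized Lyapunov exponents of the random harmonic oscillator: cumulant expansion approach. \emph{Phys. Rev. E}, 85:021124, 2012. arXiv:1111.5831.

\bibitem[ZEM14]{ZEM14}
M. Zamani, P. Mohajerin Esfahani, R. Majumdar, A. Abate, and J. Lygeros. Symbolic control of stochastic systems via approximately bisimilar finite abstractions. \emph{IEEE Trans. Automat. Control}, 59(12):3135--3150, 2014.

\bibitem[ZP03]{ZP03}
R. Zillmer and A. Pikovsky. Multiscaling of noise-induced parametric instability. \emph{Phys. Rev. E}, 67:061117, 2003.

\bibitem[ZT11]{ZT11}
M. Zamani and P. Tabuada. Backstepping design for incremental stability. \emph{IEEE Trans. Automat. Control}, 56(9):2184--2189, 2011.

\end{thebibliography}
\end{document}
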